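# PROPHET INEQUALITIES FOR THE TIME TO SELECT STOCHASTIC INTERVALS UNDER A SUM CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-negative i.i.d. random variables with distribution $F$ are inspected in sequence until $j$ of them have been selected with sum at most $c$. Let $\hat E_j(c)$ be the least expected number of inspections when every decision is immediate and final, and let $M_j$ be the number needed by a prophet. We ask how much time the on-line constraint can cost when $F$ is arbitrary. We prove that, whenever the task is possible,

$$\hat E_j(c)\,P(M_j\le n)\le n\quad\text{for all } n,\qquad \hat E_j(c)\le \frac{2j}{j+1}\,E(M_j).$$

Hence $\hat E_j(c)\sim E(M_j)$ whenever $M_j$ obeys a weak law of large numbers. This equivalence can fail for a fixed continuous $F$ and a fixed $c$. For $j\to\infty$ we find the best possible form of the first inequality, and we show that the best constant in the second lies between $1.17$ and $3/2+o(1)$. A rule that does not know $F$ also comes within an absolute constant factor of the prophet.

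PROPHET INEQUALITY; ON-LINE DECISION; QUICKEST SELECTION

## 1. Introduction

Intervals with i.i.d. lengths $X_1,X_2,\dots\ge0$ are presented one at a time, and we must collect, as quickly as possible, $j$ of them with total length at most $c>0$. An *on-line* rule accepts or rejects each interval irrevocably when it appears. Let $\hat E_j(c)$ be the least expected number of inspections under such a rule. A prophet, who sees the whole sequence, needs

$$M_j=\min\{n\ge j:\ Y_1^n+\dots+Y_j^n\le c\}$$

inspections, where $Y_1^n\le\dots\le Y_n^n$ are the order statistics of the first $n$ lengths. Our only standing assumption on the distribution $F$ of the lengths is $F(c/j)>0$. Without it the task is almost surely impossible.

Coffman, Flatto and Weber [7] studied $M_j$ and proved that $\hat E_j(c)\sim E(M_j)$ as $j\to\infty$, provided that $c$ is fixed and $F$ is continuous and strictly increasing with $F(x)\sim Ax^\alpha$ at the origin. We ask what survives when nothing is assumed about $F$, $c$ or $j$. In particular, is

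$$\kappa_j=\sup_{F,c}\ \hat E_j(c)/E(M_j)$$

bounded in $j$?

Our main result, proved in Section 3, is the inequality

$$\hat E_j(c)\le \frac{n}{P(M_j\le n)},\qquad n\ge j. \tag{1}$$

The right side is the expected number of inspections made by someone who examines fresh batches of $n$ intervals, with free choice inside each batch, until one batch contains a solution. Thus no batch size beats the best on-line rule. The same argument gives $\kappa_j\le 2j/(j+1)$, so a prophet is never twice as fast.

In Section 4 we deduce that $\hat E_j(c)/E(M_j)\le(1+\gamma^{2/3})^2$, where $\gamma$ is the coefficient of variation of $M_j$. We also extend the limit law of [7] to all doubling and all continuous log-concave distribution functions, uniformly in $c$. For arbitrary $F$ with $F(\theta)>0$ we prove the limit law for the two means when $c=\theta j$, which was anticipated in Section 7 of [7].

Section 5 concerns large $j$. If the prophet misses a deadline $n$ with probability at most $q$, then the largest possible value of $\hat E_j(c)/n$ tends to $1+q/\log(1/q)$. The largest possible value of $E(M_j)/n$ has the same limit. We also prove that $\limsup\kappa_j\le3/2$. Section 6 gives a rule with bounded ratio that does not use $F$. In Section 7 we show that $\liminf\kappa_j>1.17$ and that the exponent $2/3$ above is best possible. We also construct one continuous, strictly increasing $F$ for which $\limsup\hat E_j(1)/E(M_j)>1.17$.

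The on-line problem is due to Chen, Nair, Odlyzko, Shepp and Vardi [6], who found the optimal threshold rule. They, and Mallows, Nair, Shepp and Vardi [12], studied its asymptotics for a given distribution. The uniform case with $c=1$ amounts to the quickest selection of an increasing subsequence, for which Arlotto, Mossel and Steele [1] have finer estimates. We know of no earlier comparison of $\hat E_j(c)$ with $M_j$ that holds for all distributions.

More is known about the primal problem of [7], in which the number of inspections is fixed and the number selected is maximized. Rhee and Talagrand [13] found the asymptotic on-line value for very general $F$ and $c$, and it agrees with the upper bound of Bruss and Robertson [5] for the prophet. Our last example shows that the dual problem behaves differently.

Classical prophet inequalities compare rewards or costs over a fixed horizon. For costs there is no distribution-free ratio, even with one choice (see [9]). Closer in spirit is work on competition complexity [3], [4], which asks how far the horizon must be extended for an on-line rule to approximate the prophet's expected reward or cost. Here no approximation is allowed: the budget must be met with probability one.

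Our proofs adapt two familiar ideas. The ratio of expected time to success probability comes from the theory of restarts [8], [11]. The use of an order statistic of an independent sample as a threshold comes from sample-based prophet inequalities [2].

## 2. The Bellman equation and rules that may fail

Let $V_0(x)=0$ for $x\ge0$ and $V_0(x)=\infty$ for $x<0$. For $r\ge1$ define $V_r(x)$ by the Bellman equation

$$\int\bigl(V_r(x)-V_{r-1}(x-t)\bigr)^+\,dF(t)=1, \tag{2}$$

with $V_r(x)=\infty$ if $V_{r-1}(x-t)=\infty$ for $F$-almost every $t$. In all other cases the root is unique, since the left side is a continuous, unbounded function of $V_r(x)$ which vanishes at $0$ and is strictly increasing where positive. By induction, $V_r$ is non-increasing, and it is finite for $x\ge rc/j$.

When $r$ intervals are still needed and the remaining budget is $x$, the rule of [6] accepts a length $t$ if $V_{r-1}(x-t)<V_r(x)$. Divide (2) by the probability of acceptance. The result says that $V_r(x)$ is the mean wait for an acceptance plus the mean of $V_{r-1}(x-t)$ over accepted lengths. Hence this rule completes the task in expected time $V_j(c)$.

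It is much easier to design rules that are allowed to fail. A *trial* is a possibly randomized on-line rule that accepts at most $j$ intervals and halts at a stopping time $T$. It *succeeds* if it then holds $j$ intervals with sum at most $c$. It may exceed the budget or give up early. A failed trial cannot be repeated, because acceptances are final. Nevertheless, the optimal rule does as well as if it could.

**Theorem 1.** *We have $\hat E_j(c)=V_j(c)$, and every trial with success probability $p$ satisfies*

$$p\,\hat E_j(c)\le E(T). \tag{3}$$

*Proof.* Put $v=V_j(c)$ and assume $E(T)<\infty$. Suppose that after $n$ inspections the trial needs $r$ more intervals and has budget $x$. Set $W_n=\min(v,V_r(x))$. If $r=0$, no further change occurs. If $r\ge1$ and the trial continues, then, because $W_n\le v$, either decision gives

$$W_n-W_{n+1}\le\bigl(W_n-V_{r-1}(x-X_{n+1})\bigr)^+ .$$

Since $W_n\le V_r(x)$, the conditional mean of the right side is at most $1$ by (2). It is $0$ when $V_r(x)=\infty$. Summing, we obtain

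$$v-E(W_{\min(T,n)})\le E(T).$$

Now $W_T=0$ on success and $W_T\le v$ always, so bounded convergence gives $pv\le E(T)$. The case $p=1$ shows that $v=\hat E_j(c)$. ∎

From now on we abbreviate $\hat E_j(c)$ to $v$ and $M_j$ to $M$ in proofs.

## 3. The prophet inequalities

Write $X_i=Q(U_i)$, where $Q(s)=\inf\{x:F(x)\ge s\}$ and the *labels* $U_i$ are independent and uniform on $(0,1)$. A trial may use the labels, since it can draw $U_i$ from its conditional distribution given $X_i$. A set of $j$ labels is *feasible* if the corresponding lengths sum to at most $c$. Let $U^n_{(i)}$ be the $i$th smallest of the first $n$ labels, and define

$$g(u)=P\bigl(Q(uU_1)+\dots+Q(uU_j)\le c\bigr),\qquad 0<u\le1 .$$

The trial that accepts the first $j$ labels not exceeding $u$ has mean duration $j/u$ and success probability $g(u)$. Theorem 1 therefore gives

$$g(u)\le \frac{j}{u\,\hat E_j(c)} . \tag{4}$$

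**Theorem 2.** *For every real $t\ge0$,*

$$\hat E_j(c)\,P(M_j\le t)\le t .$$

*Proof.* It suffices to take $t=n\ge j$ an integer. For $n=j$ use (4) and $P(M\le j)=g(1)$. For $n>j$, the label $U^n_{(j+1)}$ has density

$$b_n(u)=\frac{n!}{j!\,(n-j-1)!}\,u^j(1-u)^{n-j-1}.$$

Given that it equals $u$, the $j$ smaller labels are distributed as an independent uniform sample from $(0,u)$. Hence

$$P(M\le n)=\int_0^1g(u)b_n(u)\,du\le\frac jv\int_0^1\frac{b_n(u)}u\,du=\frac nv . \tag{5}$$

This is the assertion. ∎

**Theorem 3.** *We have*

$$E(M_j)\ge\frac{j+1}{2j}\,\hat E_j(c)+\frac{j(j-1)}{2\hat E_j(c)} .$$

*In particular, $\kappa_j\le 2j/(j+1)$.*

*Proof.* The negative binomial series gives $\sum_{n>j}b_n(u)=(j+1)u^{-2}$. Summing $P(M>n)$ over $n\ge0$ and using the identity in (5), we find

$$E(M)=j+1-g(1)+(j+1)\int_0^1\frac{1-g(u)}{u^2}\,du .$$

Let $z=v/j\ge1$. Discard the range $u<1/z$ and use (4) elsewhere. Then

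$$E(M)\ge j+1-\frac1z+(j+1)\frac{(z-1)^2}{2z}=\frac{(j+1)z}{2}+\frac{j-1}{2z},$$

as required. ∎

## 4. Limit laws for $E(M_j)$ and $\hat E_j(c)$

Theorem 2 shows that foresight can save an appreciable fraction of the time only if the prophet's own time fluctuates.

**Theorem 4.** (i) *If $\gamma=(\operatorname{Var}M_j)^{1/2}/E(M_j)$, then*

$$1\le \hat E_j(c)/E(M_j)\le(1+\gamma^{2/3})^2 .$$

(ii) *Consider any sequence of triples $(F,j,c)$, with associated constants $a>0$, along which $M_j/a\to1$ in probability. Then $\hat E_j(c)\sim E(M_j)\sim a$.*

*Proof.* No rule finishes before time $M$, so $v\ge E(M)$. Put $t=(1+\gamma^{2/3})E(M)$. The one-sided Chebyshev inequality gives $P(M\le t)\ge(1+\gamma^{2/3})^{-1}$, and Theorem 2 yields (i). In (ii) we have $\liminf E(M)/a\ge1$. Theorem 2 with $t=(1+\delta)a$ gives $\limsup v/a\le1+\delta$ for every $\delta>0$. ∎

To make the asymptotics explicit, define

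$$\bar Q(u)=\frac1u\int_0^uQ(s)\,ds,\qquad u^*=\sup\{u<1:\bar Q(u)\le c/j\}.$$

The function $\bar Q$ is non-decreasing, and $u^*\ge F(c/j)>0$.

**Theorem 5.** *We always have $E(M_j)\ge j/u^*$. For fixed $F$,*

$$\hat E_j(c)\sim E(M_j)\sim j/u^*\quad\text{as }j\to\infty$$

*in each of the following cases:*

(i) *$c=\theta j$, where $\theta$ is fixed and $F(\theta)>0$;*

(ii) *$F(2x)\le DF(x)$ for some constant $D$ and all $x>0$;*

(iii) *$F$ is continuous on the real line and $\log F$ is concave where $F>0$.*

*In* (ii) *and* (iii) *the relative error is $O(j^{-1/3})$, uniformly in $c$.*

*Remark.* Case (ii) contains Theorem 9 of [7], as well as distributions that vary slowly at $0$. Case (iii) contains $F(x)=\exp(-x^{-\beta})$ for every $\beta>0$. For the on-line half of (i), see also [6], [12]. The lower bound is a dual form of the Bruss–Robertson inequality [5].

*Proof.* The lower bound is trivial if $u^*=1$. Otherwise take $u^*<u<1$ and $b=Q(u)$, so that $b\ge\bar Q(u)>c/j$. The prophet's selection shows that $\sum_{i\le M}(b-X_i)^+\ge jb-c$. By Wald's identity,

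$$E(M)\,u\,(b-\bar Q(u))\ge jb-c>j\,(b-\bar Q(u)).$$

This forces $b>\bar Q(u)$ and $E(M)>j/u$. Now let $u\downarrow u^*$.

For the upper bound take $u=(1-\delta)u^*$, where $0<\delta<1$. Put $b=Q(u)$, and let $d$ and $s$ be the mean and standard deviation of $Z=b-Q(uU_1)\ge0$. Then

$$\frac cj\ge\frac1{u^*}\int_0^{u^*}Q\ \ge\ (1-\delta)\bar Q(u)+\delta b=\bar Q(u)+\delta d .$$

The one-sided Chebyshev inequality and (4) give

$$v\le\frac{j}{(1-\delta)u^*}\Bigl(1+\frac{(s/d)^2}{j\delta^2}\Bigr). \tag{6}$$

If $d=0$, then $g(u)=1$ and we read $s/d$ as $0$.

In case (i), $s/d$ does not depend on $j$. Let $j\to\infty$ and then $\delta\to0$.

In case (ii), $s\le b/2$ and $ud=E(b-X_1)^+\ge\frac12bF(b/2)\ge bu/(2D)$. Hence $s\le Dd$.

In case (iii), $S(z)=P(Z\ge z)=F(b-z)/F(b)$ is log-concave with $S(0)=1$, so $S(y+z)\le S(y)S(z)$. Therefore

$$E(Z^2)=2\int_0^\infty\!\!\int_0^\infty S(y+z)\,dy\,dz\le2d^2,$$

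and $s\le d$. In these last two cases take $\delta=j^{-1/3}$ in (6). ∎

## 5. Inequalities for large $j$

Trials with several stages give better bounds when $j$ is large. We need two elementary lemmas. Let $K_k(x)$ be the number of labels among the first $k$ that do not exceed $x$. Let $G(m,w,a)$ be the event that

$$|K_k(x)/x-k|<a\quad\text{for all }k\le m\text{ and all }x\in[w,1].$$

**Lemma 1.** *The event $G(m,w,a)$ fails with probability at most $4m/(wa^2)$.*

*Proof.* Put $\Delta_k=\sup_{w\le x\le1}|K_k(x)/x-k|$. For fixed $k$, the process $K_k(x)/x-k$ is a martingale as $x$ decreases. Doob's $L^2$ inequality gives $E(\Delta_k^2)\le4k/w$. For fixed $x$ it is a martingale in $k$, so $\Delta_k^2$ is a submartingale. The maximal inequality completes the proof. ∎

The *slot rule* with limits $y_1\le\dots\le y_m$ starts with $m$ empty slots. It puts each arriving number in the first empty slot whose limit that number does not exceed. If there is no such slot, it rejects the number.

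**Lemma 2.** *All slots are full as soon as, for every $i$, at least $i$ numbers not exceeding $y_i$ have arrived.*

*Proof.* If slot $i$ is empty, then every number not exceeding $y_i$ has been placed in one of the first $i-1$ slots. ∎

We first find the best possible form of (1) for large $j$. For $0<q<1$ let $R_j(q)$ be the supremum of $\hat E_j(c)/n$ over all $F$, $c$ and integers $n$ with $P(M_j>n)\le q$. Theorem 2 says that $R_j(q)\le1/(1-q)$.

**Theorem 6.** *For $0<q<1$,*

$$\lim_{j\to\infty}R_j(q)=1+\frac{q}{\log(1/q)} .$$

*The limit is the same if $\hat E_j(c)$ is replaced by $E(M_j)$ in the definition of $R_j(q)$.*

*Proof.* For the lower bound, let the lengths be $1$ with probability $q^{1/j}$ and $0$ otherwise. Take $c=j-1$ and $n=j$. Then $M$ is the larger of $j$ and the time of the first zero. Hence $P(M>n)=q$ and

$$\frac vn\ge\frac{E(M)}n=1+\frac{q}{j(1-q^{1/j})}\to1+\frac q{\log(1/q)} .$$

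The idea of the upper bound is that only the very small labels fluctuate appreciably. We fill almost all places by time $n$, and keep the rest open while we wait for more very small labels.

Let $P(M>n)\le q$, so that $n\ge j$. Fix $0<\delta\le1/10$ and put

$$\eta=\delta^4,\qquad u=(1-3\delta)j/n,\qquad w=\delta^2u,\qquad G=G(2n/\delta,\,w,\,\eta n).$$

By Lemma 1, $G$ fails with probability at most $\epsilon=12/(\delta^{11}j)$. Take $j$ so large that $q'=q+\epsilon<1$.

For $1\le i\le j$, let $y_i^k=U^k_{(i)}$ if at least $i$ of the first $k$ labels are less than $w$. Otherwise let

$$y_i^k=\max\Bigl(w,\ \frac{i}{(1+\eta)n}\Bigr).$$

These numbers do not increase when labels are added. Let $\tau$ be the first $k$ for which $y_1^k,\dots,y_j^k$ is feasible. On $G$ we have $y_i^n\le U^n_{(i)}$ for all $i$, so $P(\tau>n)\le q'$.

The event $\{\tau>k\}$ corresponds to a set $H_k\subset(0,1)^k$, and deleting any one coordinate maps $H_k$ into $H_{k-1}$. The Loomis–Whitney inequality [10] bounds the $(k-1)$th power of the volume of a set in $\mathbb R^k$ by the product of the volumes of its $k$ coordinate projections. Thus $|H_k|^{k-1}\le|H_{k-1}|^k$, and

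$$P(\tau>k)\le (q')^{k/n},\qquad k\ge n. \tag{7}$$

Consider the following trial, which halts whenever it holds $j$ labels.

1. Among the first $n$ labels, accept those not exceeding $u$.
2. Accept labels not exceeding $w$ until time $\tau'=\max(\tau,n)+\lceil\delta n\rceil$. Give up if this would go beyond time $n/\delta$.
3. Accept labels not exceeding $u$ for at most $\lceil6\delta n\rceil$ further inspections.

Suppose that $G$ occurs and $\tau\le n/(2\delta)$, so that $\tau'\le n/\delta$. The number accepted in the first two stages is at most

$$K_n(u)+K_{\tau'}(w)\le(1+2\delta)nu<j,$$

and it is at least $K_n(u)\ge(1-4\delta)j$. The third stage offers at least $(6\delta-2\eta)nu\ge4\delta j$ acceptable labels. The trial therefore ends with $j$ labels.

Let $C(x)$ count those that do not exceed $x$. We claim that $C(y)\ge i$ for $y=y_i^{\tau'}$. If $y<w$, this holds because every label below $w$ was accepted up to time $\tau'$. If $y>u$, then $C(y)=j$. If $w\le y\le u$, then

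$$C(y)\ge K_n(y)+K_{\tau'}(w)-K_n(w)\ge(1-\eta)ny+(\delta-2\eta)nw\ge(1+\eta)ny\ge i,$$

since $(\delta-2\eta)\delta^2\ge2\eta$. So the $i$th smallest accepted label is at most $y_i^{\tau'}$ for every $i$, and the trial succeeds.

By (7), the success probability is at least $1-\epsilon-(q')^{1/(2\delta)-1}$, and

$$E(T)\le E\max(\tau,n)+7\delta n+2\le n\Bigl(1+\frac{q'}{\log(1/q')}+7\delta\Bigr)+3 .$$

Apply Theorem 1, let $j\to\infty$, and then let $\delta\to0$. ∎

The preceding trial recovers from bad luck. The next one takes advantage of good luck, by speeding up once the prophet has finished.

**Theorem 7.** *We have $E(M_j)\ge(\frac23-15j^{-1/3})\,\hat E_j(c)$. Hence $\limsup\kappa_j\le\frac32$.*

*Proof.* Put $\delta=j^{-1/3}$. We may assume $\delta\le1/6$. For $h>0$ define

$$\psi_h(t)=\begin{cases}2t-t^2/h,&0\le t\le h,\\ h,&t\ge h.\end{cases}$$

We first prove that

$$v\,\bigl(P(M\le n)-10\delta\bigr)\le E\psi_n(M)+6\delta n,\qquad n>0. \tag{8}$$

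The right side increases with $n$, so it suffices to treat integers $n\ge j$. Let $u=j/((1+\delta)n)$ and $G=G(2n,u,\delta n)$. By Lemma 1, $G$ fails with probability at most $10\delta$.

Our trial halts whenever it holds $j$ labels. It accepts labels not exceeding $u$ up to time $\min(M,n)$, and gives up if $M>n$. If it is still running at time $M$, it holds the $K=K_M(u)$ smallest of the prophet's labels. It then runs the slot rule with limits $y_i=U^M_{(K+i)}$, $1\le i\le j-K$, for at most

$$L=\lceil M(1-M/n)+5\delta n\rceil$$

inspections. If the slots are filled, the trial succeeds. Since $\delta n\ge1$, we always have $T\le\psi_n(M)+6\delta n$, and $M+L\le2n$ when $M\le n$.

Suppose that $G$ occurs and $M\le n$. Then $K<j$ and

$$\frac Kj\ge\frac{M/n-\delta}{1+\delta}\ge \frac Mn-2\delta .$$

Each $y_i$ exceeds $u$, so $K+i=K_M(y_i)\le(M+\delta n)y_i$. Consequently

$$\frac i{y_i}\le(M+\delta n)\frac{i}{K+i}\le(M+\delta n)\Bigl(1-\frac Kj\Bigr)\le M\Bigl(1-\frac Mn\Bigr)+3\delta n .$$

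Of the next $L$ labels, at least $(L-2\delta n)y_i\ge i$ do not exceed $y_i$. By Lemma 2 the trial succeeds. Theorem 1 now gives (8).

Put $Z=M/v$ and $n=hv$ in (8). For $\frac12\le h\le\frac32$ we obtain

$$P(Z\le h)-E\psi_h(Z)\le19\delta .$$

Multiply by $\frac34h$ and integrate over this range. The result is $E\Phi(Z)\le E(Z)+15\delta$, where

$$\Phi(t)=t+\frac34\int_{1/2}^{3/2}h\,\bigl(\mathbf 1\{t\le h\}-\psi_h(t)\bigr)\,dh=
\begin{cases}
\frac23+\frac34\bigl(t-\frac13\bigr)^2,&0\le t\le\frac12,\\[2pt]
\frac{11}{16}+\frac1{16}(t-1)-\frac14(t-1)^3,&\frac12\le t\le\frac32,\\[2pt]
t-\frac{13}{16},&t\ge\frac32 .
\end{cases}$$

The minimum on the middle range is $\frac{11}{16}-\frac1{48\sqrt3}>\frac23$. Thus $\Phi\ge\frac23$ everywhere, and $E(Z)\ge\frac23-15\delta$. ∎

## 6. A rule for an unknown distribution

Theorem 1 relies on the Bellman rule, and hence on knowledge of $F$. A bounded ratio can be achieved without that knowledge. Let $N$ be the first $n\ge j+2$ such that

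$$Y_3^n+\dots+Y_{j+2}^n\le c . \tag{9}$$

Reject the first $N$ intervals. Then apply the slot rule to the lengths, with limits $Y_3^N,\dots,Y_{j+2}^N$. Omitting the two smallest lengths protects the rule against limits that are very hard to meet again.

**Theorem 8.** *There is an absolute constant $C$ such that, for all $F$, $j$ and $c$ with $F(c/j)>0$, this rule completes the task in expected time at most $C\,E(M_j)$.*

*Proof.* Condition (9) persists when intervals are added. It holds once the sample contains three disjoint feasible sets, because one of them avoids the two smallest intervals. Hence $E(N)\le3E(M)$. With $m=\lceil6E(M)\rceil$ we have $P(N>m)\le\frac12$, and disjoint blocks give $P(N>km)\le2^{-k}$.

For $n\ge j+2$ let $Z_n=\max_{i\le j}\,i/U^n_{(i+2)}$. This is at least $1$ and non-decreasing in $n$. For $t\ge2e$,

$$P(Z_n>tn)\le\sum_{i=1}^j\binom n{i+2}\Bigl(\frac i{tn}\Bigr)^{i+2}\le\sum_{i\ge1}\Bigl(\frac et\Bigr)^{i+2}\le2\Bigl(\frac et\Bigr)^3 .$$

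It follows that $E(Z_n^2)\le6e^2n^2\le(7n)^2$. By the Cauchy–Schwarz inequality,

$$E(Z_N)\le\sum_{k\ge1}E\bigl(Z_{km};\,N>(k-1)m\bigr)\le7m\sum_{k\ge1}k\,2^{-(k-1)/2}\le84m .$$

Now condition on the first $N$ labels, and let $L$ be the duration of the slot rule. A fresh length meets the $i$th limit with probability at least $i/Z_N$. A binomial variable $B$ with parameters $n$ and $p$ satisfies $P(B<i)\le2^iE(2^{-B})\le2^ie^{-np/2}$. By Lemma 2, for $n\ge4Z_N$ the conditional probability that $L>n$ is at most

$$\sum_{i\ge1}\bigl(2e^{-n/(2Z_N)}\bigr)^i\le4e^{-n/(2Z_N)} .$$

The conditional mean of $L$ is therefore at most $1+4Z_N+8e^{-2}Z_N\le7Z_N$. So $E(N+L)\le3E(M)+588m$, and $m\le7E(M)$. ∎

## 7. Distributions that favor the prophet

Fix $a>0$ and $0<b<1$. In the *three-point problem*, defined for large $j$, the budget is $c=j$. The lengths are $0$ (short), $1$ (medium) and $1+1/j$ (long), with probabilities

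$$p_0=a/j,\qquad p_1=b,\qquad p_2=1-b-a/j .$$

A set of $j$ intervals is feasible if and only if it contains a short interval or contains no long one. Thus a rule that accepts a long interval too early commits itself to waiting for a rare short one.

**Lemma 3.** *Suppose that*

$$(1-b)(1-e^{-a/b})<e^{-a}. \tag{10}$$

*Then in the three-point problem, as $j\to\infty$,*

$$\hat E_j(c)/j\to1+(1-b)(1-e^{-a/b})/a .$$

*The first two moments of $M_j/j$ tend to those of $Z=\max(1,\min(\xi,1/b))$, where $\xi$ is exponential with rate $a$. In particular, $E(M_j)/j\to1+(e^{-a}-e^{-a/b})/a$.*

*Proof.* We have $M=\max(j,\min(\sigma,\rho))$, where $\sigma$ is the time of the first short interval and $\rho$ is the time of the $j$th medium one. Now $\sigma/j\to\xi$ in distribution, with bounded moments of each order, and $\rho/j\to1/b$ in probability. This proves the assertions about $M$.

We next solve (2) when $r$ intervals are still needed. There are three kinds of state. If a short interval is held, the value is $r$.

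If a long interval is held but no short one, the value is $B_r$, where $B_0=\infty$ and

$$B_r=r+(1-p_0)^r/p_0,\qquad r\ge1 .$$

Indeed $B_1=1/p_0$, and for $r\ge2$ we have

$$p_0(B_r-r+1)+(1-p_0)(B_r-B_{r-1})=1,$$

with both terms non-negative.

If no short or long interval is held, we claim that for large $j$ the value is

$$A_r=r+\frac{p_2}{p_0}(1-\beta^r),\qquad\beta=\frac{p_1}{p_0+p_1}.$$

Direct substitution gives $p_0(A_r-r+1)+p_1(A_r-A_{r-1})=1$, again with both terms non-negative. It remains to check that the term $p_2(A_r-B_{r-1})^+$ in (2) vanishes. This is clear for $r=1$. For $2\le r\le j$,

$$p_0(B_{r-1}-A_r)=(1-p_0)^{r-1}-p_0-p_2(1-\beta^r).$$

This expression decreases in $r$, and its value at $r=j$ has a positive limit by (10). Hence $v=A_j$ for large $j$. Since $\beta^j\to e^{-a/b}$, the lemma follows. ∎

**Theorem 9.** (i) *We have $\liminf\kappa_j>1.17$.*

(ii) *There are no constants $C$ and $s>2/3$ such that $\hat E_j(c)/E(M_j)\le1+C\gamma^s$ for all $F$, $j$ and $c$.*

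(iii) *There is a continuous, strictly increasing distribution function on $[0,1]$, with $F(0)=0$, for which $\limsup_{j\to\infty}\hat E_j(1)/E(M_j)>1.17$.*

*Proof of* (i). Take $a=1/2$ and $b=5/18$. The two sides of (10) are $0.6028\ldots$ and $0.6065\ldots$. By Lemma 3 the ratio tends to

$$\frac{\frac12+\frac{13}{18}(1-e^{-9/5})}{\frac12+e^{-1/2}-e^{-9/5}}=1.171\ldots \tag{11}$$

*Proof of* (ii). Take $b=1-\eta$, where $\eta=e^{-a}\le\frac12$. Then (10) holds. The variable $Z-1$ lies in $[0,2\eta]$ and is non-zero with probability $\eta$. Hence $1\le E(Z)\le1+2\eta^2$ and $\operatorname{Var}Z\le4\eta^3$. On letting $j\to\infty$, the proposed inequality would give

$$\frac{1+\eta(1-\eta)/\log(1/\eta)}{1+2\eta^2}\le1+C(2\eta^{3/2})^s .$$

If $s>2/3$, this is false for small $\eta$.

*Proof of* (iii). We nest copies of the example in (i), keeping its values of $a$ and $b$. Define

$$j_1=10,\quad j_{k+1}=j_k^2,\qquad\pi_1=1,\quad\pi_{k+1}=a\pi_k/j_k,\qquad x_k=\tfrac12j_k^{-1/2}.$$

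For each $k$, writing $j=j_k$, spread the masses $b\pi_k$ and $(1-b-a/j)\pi_k$ uniformly over

$$I_k=\Bigl[\frac1j-\frac1{j^4},\ \frac1j\Bigr]\quad\text{and}\quad J_k=\Bigl[\frac1j+\frac1{4j^2},\ \frac1j+\frac1{2j^2}\Bigr]$$

respectively. These two masses sum to $\pi_k-\pi_{k+1}$, so we obtain a continuous distribution $F_1$. Let $F_2$ be a continuous, strictly increasing distribution function on $[0,1]$ with $F_2(x_k)=\pi_k/j_k^2$. Put $F=(F_1+F_2)/2$ and $c=1$.

Fix $k$, and write $j=j_k$ and $\pi=\pi_k/2$. Call a draw *huge* if it exceeds $x_k$. Call any other draw *ordinary* if it comes from $F_1$, and *stray* if it comes from $F_2$. A draw is ordinary with probability $\pi$ and stray with probability $\pi/j^2$.

An ordinary draw is medium if it lies in $I_k$ and long if it lies in $J_k$. Otherwise it lies in a later cluster, has length at most $1/(2j)$, and is called short. The conditional probabilities of short, medium and long are $p_0$, $p_1$ and $p_2$. Moreover,

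$$\frac1{2j}+(j-1)\Bigl(\frac1j+\frac1{2j^2}\Bigr)<1<\frac1j+\frac1{4j^2}+(j-1)\Bigl(\frac1j-\frac1{j^4}\Bigr).$$

So $j$ ordinary draws are feasible exactly when their types are feasible in the three-point problem. Let $v'$ and $m'$ be the on-line mean and the prophet's mean in that problem. Ignoring all other draws and using Wald's identity, we obtain

$$E(M)\le m'/\pi,\qquad v\le v'/\pi=O(j/\pi).$$

By Wald's identity again, the optimal rule for $F$ inspects on average $O(1/j)$ stray draws and $O(1)$ short ones. A feasible set with no stray draw, at least one huge draw, and $r$ short draws satisfies

$$x_k+(j-1-r)(j^{-1}-j^{-4})\le1,$$

which forces $r\ge\frac12\sqrt j-2$. By Markov's inequality, the optimal rule therefore selects only ordinary draws with probability $1-o(1)$ as $k\to\infty$.

We now turn this rule into a trial for the three-point problem. Use independent randomization to supply exact lengths and to insert the non-ordinary draws, and give up if one of the latter is selected. This trial has success probability $1-o(1)$ and mean duration at most $\pi v$. Theorem 1 gives $\pi v\ge(1-o(1))v'$. Hence $v/E(M)\ge(1-o(1))\,v'/m'$, and $v'/m'$ tends to the number in (11). ∎

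## 8. Final remarks

The additive form of the constraint plays no part in Theorems 1–4, 7 and 8, or in the upper bound of Theorem 6. Their proofs apply to any Borel family of feasible $j$-tuples that has positive probability, is invariant under permutations, and is preserved when a length is decreased. One need only replace the state $(r,x)$ in Section 2 by the list of accepted lengths.

It does matter that the items are linearly ordered by size. With two budgets, as in [12], no distribution-free bound exists even for $j=2$. Let an item have sizes $(X,1-X)$, where $X$ is uniform on $\{i/(2k+1):1\le i\le2k\}$, and let both budgets be $1$. A pair is feasible only if its values of $X$ sum to $1$. An on-line rule needs at least $2k+1$ inspections on average, while the prophet faces a birthday problem and needs $O(\sqrt k)$.

We have not determined the best constant for the ratio of the means. Our results give

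$$1.17<\liminf_{j\to\infty}\kappa_j\le\limsup_{j\to\infty}\kappa_j\le\tfrac32,$$

and we do not expect either numerical bound to be exact.

## References

[1] Arlotto, A., Mossel, E. and Steele, J. M. (2016) Quickest online selection of an increasing subsequence of specified size. *Random Structures Algorithms* **49**, 235–252.

[2] Azar, P. D., Kleinberg, R. and Weinberg, S. M. (2014) Prophet inequalities with limited information. *Proc. 25th ACM–SIAM Symp. Discrete Algorithms*, 1358–1377.

[3] Azar, Y. and Biran, I. (2026) Competition complexity of min-prophet inequalities. arXiv:2611.39782.

[4] Brustle, J., Correa, J., Dütting, P., Ezra, T., Feldman, M. and Verdugo, V. (2024) The competition complexity of prophet inequalities. arXiv:2402.11084.

[5] Bruss, F. T. and Robertson, J. B. (1991) 'Wald's lemma' for sums of order statistics of i.i.d. random variables. *Adv. Appl. Prob.* **23**, 612–623.

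[6] Chen, R. W., Nair, V. N., Odlyzko, A. M., Shepp, L. A. and Vardi, Y. (1984) Optimal sequential selection of $n$ random variables under a constraint. *J. Appl. Prob.* **21**, 537–547.

[7] Coffman, E. G., Jr., Flatto, L. and Weber, R. R. (1987) Optimal selection of stochastic intervals under a sum constraint. *Adv. Appl. Prob.* **19**, 454–473.

[8] Katehakis, M. N. and Veinott, A. F., Jr. (1987) The multi-armed bandit problem: decomposition and computation. *Math. Operat. Res.* **12**, 262–268.

[9] Livanos, V. and Mehta, R. (2022) Prophet inequalities for cost minimization. arXiv:2209.07988.

[10] Loomis, L. H. and Whitney, H. (1949) An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.* **55**, 961–962.

[11] Luby, M., Sinclair, A. and Zuckerman, D. (1993) Optimal speedup of Las Vegas algorithms. *Inform. Process. Lett.* **47**, 173–180.

[12] Mallows, C. L., Nair, V. N., Shepp, L. A. and Vardi, Y. (1985) Optimal sequential selection of secretaries. *Math. Operat. Res.* **10**, 709–715.

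[13] Rhee, W. and Talagrand, M. (1991) A note on the selection of random variables under a sum constraint. *J. Appl. Prob.* **28**, 919–923.
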